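# How Many Layers Does It Take to Compare Counts?

Claude

*Autonomous unpublished manuscript*

### Long-context depth bounds for transformers with small MLPs, small logits and few positional vectors

## Abstract

Yehudai et al. showed that a one-layer transformer needs size linear in the vocabulary size $m$ to count the most frequent token. They conjectured that more layers do not remove this obstacle. We determine how much depth helps on long contexts.

Our model is the unmasked softmax transformer in exact arithmetic, without normalization layers and with a bounded number of distinct positional vectors. Weights and states may be polynomial in the context length $n$. The number of heads, the MLP width and the attention logits are polynomial in $m$ and $\log n$.

For $n\ge \exp(\log^5 m)$ and embedding dimension $\log^3 m\le D\le m$, the optimal depth for counting the most frequent token is $\log_2(\log m/\log D)$, up to a factor of two and an additive constant. For deciding whether two tokens have equal counts it is $\Theta(\log m/\log D)$. At each fixed depth $L$, the first task requires $D=\Omega(m^{1/(2^L-1)})$ already at context lengths polynomial in $m$. These lower bounds use no complexity conjecture.

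The restrictions matter. Logits of size $n^\varepsilon$, MLP width $n^\varepsilon$, or $m^2$ positional vectors each allow a constant-depth solution of the first task in dimension $O(\log^2 n)$.

## 1 Introduction

Yehudai et al. (2024) identified the vocabulary size as a resource that governs whether transformers can count. Their sharpest result concerns the Most Frequent Element (MFE) task. For example:

> *In the sequence c a c b c a d, how often does the most common letter occur?*

With $m$ possible tokens, one layer can answer this only if embedding dimension times precision is $\Omega(\min\{m,n\})$. Their proof uses communication complexity and stops at one layer, because later layers can spread information over all $n$ positions. They conjectured that the limitation persists with more layers, and noted that a proof would need new tools.

The conjecture needs a restriction. One layer can give every token its own count, and a second can select the largest count if its logits are of order $n\log n$. We therefore ask what happens when attention is not this sharp. We still allow logits of order $\log n$, which suffice to look up a token. We also allow weights polynomial in $n$, so no useful Lipschitz bound is available.

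In this regime a vocabulary threshold exists at every depth. Take an unmasked transformer with $L$ layers, weights and states at most $n^K$, and $P$ distinct positional vectors. Suppose $n$ exceeds a certain power, depending on $K$ and $L$, of the vocabulary size, the model size and the logit bound. We prove that MFE then requires
$$\sqrt P\, D K L^2=\Omega\big(m^{1/(2^L-1)}\big),$$
even if an additive error of $n^{0.9}$ is allowed. For constant $K$ and $P$, two layers need dimension $\Omega(m^{1/3})$, and polylogarithmic dimension needs depth $\Omega(\log\log m)$. We give a construction that matches this depth up to a factor of two and an additive constant.

We next study Equal Counts (EC), which asks whether two tokens occur equally often. Under the same restrictions, EC is exponentially harder in terms of depth: it takes $\Theta(\log m/\log D)$ layers. Thus obtaining counts takes one layer, finding the largest takes doubly logarithmic depth, and detecting a tie takes nearly logarithmic depth.

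The explanation is that positions with the same token and the same positional vector always have the same state. However long the context is, the model has only about $mP$ distinct processors. These are much stronger than the processors of a comparison algorithm, since each forms nonlinear averages over all the others and can magnify tiny differences. We show that an adversary can nevertheless keep many counts tied. It confines the histogram to a shrinking box on which the whole computation is close to a low-degree polynomial.

## 2 Related Work

**Counting.** Besides the one-layer bound, a later version of Yehudai et al. (2024) bounds the Lipschitz constant of deep counting models from below. That bound depends on the vocabulary through $m^{1/d}$, which is constant once the dimension $d$ reaches $\log m$. The authors leave deep lower bounds without Lipschitz assumptions open. Behrens et al. (2024) and Shaffy et al. (2026) study one-layer counting with a boundary token, and our counting head follows their constructions. Sälzer et al. (2025) study which counting properties transformers can express.

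**Deep transformers.** Sanford et al. (2024) prove logarithmic depth lower bounds conditional on a conjecture about massively parallel computation. The unconditional bounds of Chen et al. (2024) use causal masking. Those of Yang et al. (2025) use causal masking and fixed precision. Chen et al. also observe that lower bounds for general unmasked transformers face barriers from circuit complexity. Our restrictions avoid these barriers, and we do not obtain circuit lower bounds.

**Parallel comparisons.** The two rates we obtain are classical for parallel comparison algorithms. See Valiant (1975) for the maximum and Azar and Vishkin (1987) for sorting. Our use of Turán's theorem and our MFE algorithm come from Valiant's work.

The closest neural result is by Safran (2026), building on Safran et al. (2024). It uses Turán's theorem to lower bound the number of neurons in a ReLU network that computes the maximum exactly. There every preactivation is piecewise linear. We must handle softmax, integer inputs and approximate outputs. Our bound is also on the embedding dimension, and it permits many more than $m^2$ neurons.

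## 3 Problem Setup

The input is $x_1,\dots,x_n\in[m]$, and $c_j$ is the number of occurrences of token $j$. The target output is:

- For MFE: $\max_j c_j$.
- For EC: $1$ if $c_i=c_j>0$ for some $i\ne j$, and $0$ otherwise.

A model *solves* a task if its output is within $1/3$ of the target on every input of length $n$.

We append an end marker with its own embedding. It plays the role of the last-position flag of Yehudai et al. Position $i\le n$ starts in state $h_i=v_{x_i}+p_i\in\mathbb R^D$. Each layer computes
$$h_i^{\rm att}=h_i+\sum_{t=1}^H\sum_{j=1}^{n+1}\operatorname{softmax}_j\!\big(h_i^\top A_t h_j\big)V_t h_j,\qquad h_i\leftarrow h_i^{\rm att}+\Phi(h_i^{\rm att}),$$
where $\Phi$ is a ReLU MLP with one hidden layer. Each layer has its own parameters, and all parameters may depend on $m$ and $n$. The output $y$ is an affine function of the marker's last state. Arithmetic is exact, and there is no masking or normalization.

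We use the following notation:

- $L$, $D$, $H$, $w$: the depth, embedding dimension, number of heads and MLP width.
- $P$: the number of distinct vectors among $p_1,\dots,p_n$. Without positional embeddings, $P=1$.
- $\Lambda$: a bound on the absolute value of every logit $h_i^\top A_th_j$, on every input.
- $K\ge1$: every parameter and state coordinate has absolute value at most $n^K$.
- $M=\max\{m,L,D,H,w,P,\Lambda,K\}$.

The lower bounds allow arbitrary $D\times D$ matrices $A_t,V_t$. The constructions use heads of rank at most $D/H$. Both lower bounds assume a long context:
$$n\ge M^{CKL^3},\tag{1}$$
where $C$ is a sufficiently large absolute constant.

## 4 Analyzing Most Frequent Element (MFE)

### 4.1 Every Depth Has a Polynomial Vocabulary Threshold

**Theorem 4.1.** *Suppose a transformer satisfies (1) and outputs $\max_j c_j$ to within $n^{0.9}$ on every input of length $n$. Then*
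$$\sqrt P\,DKL^2=\Omega\big(m^{1/(2^L-1)}\big),$$
*where the implied constant is absolute.*

The proof is in Appendices A and B. The adversary maintains a box of histograms, together with a set $S$ of tokens that are tied for the lead at its center. On the box, every state is close to a polynomial of degree $k=O(KL^2)$.

Attention preserves this property after the box is shrunk. This is the only step that uses the logit bound.

The MLP preserves it if no nonzero preactivation vanishes in the box. A preactivation such as $c_1-c_2$ vanishes as long as tokens $1$ and $2$ are tied, so some ties must be broken. The key observation is that all preactivations of one processor lie in a space of polynomials of dimension at most $D+1$. We show that breaking $O(D^2k^2)$ ties deals with this entire space, regardless of the MLP width.

Turán's theorem then keeps $\Omega(|S|^2/(mPD^2k^2))$ tokens tied. If two tokens remain tied at the end, the output cannot follow the corner of the maximum.

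### 4.2 Doubly Logarithmic Depth Suffices

**Theorem 4.2.** *Let $m$ be sufficiently large, $\log^3m\le D\le m$ and $n\ge m^3$. There is a transformer of dimension $D$ that solves MFE with*
$$L\le 2\log_2\frac{\log m}{\log D}+O(1),$$
*and with $P=1$, $K=O(1)$, $H\le D$, $w=O(m^2)$ and $\Lambda=O(L\log m\log n)$.*

The construction, in Appendix C, treats the distinct tokens of the input as processors and runs Valiant's algorithm on their counts. It shows that the linear threshold $D\approx m$ does not survive at large constant depth, even under our restrictions: $D=m^{O(2^{-L/2})}$ is enough.

### 4.3 Three Ways Around the Lower Bound

The restrictions on logits, MLP width and positional vectors are each needed.

**Proposition 4.3.** *Fix $\varepsilon\in(0,1]$. For sufficiently large $m$ and $n\ge m^3$, MFE can be solved with $K=O(1)$, $D=O(\log^2n)$ and $L=O(1/\varepsilon)$ in each of the following settings:*

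1. *$\Lambda=n^\varepsilon$, with $P=1$ and $w=O(1)$.*
2. *$w=O(n^\varepsilon)$, with $P=1$ and $\Lambda$ polylogarithmic in $n$.*
3. *$P=m^2$, with $w$ and $\Lambda$ polylogarithmic in $n$.*

*With $\Lambda=O(n\log n)$, two layers and $D=O(\log m)$ suffice.*

The last statement makes quantitative a two-layer solution sketched by Yehudai et al. Setting 3 shows that positional embeddings can reduce the required depth on a task that ignores order. They do so by supplying more processors.

## 5 Analyzing Equal Counts (EC)

### 5.1 Detecting a Tie Needs Nearly Logarithmic Depth

**Theorem 5.1.** *If a transformer satisfies (1) and solves EC, then*
$$L=\Omega\left(\frac{\log m}{\log(2PDKL)}\right),$$
*where the implied constant is absolute.*

Here the adversary may keep many separate groups of tied tokens. In each layer it splits the groups by a random coloring with polynomially many colors in $P,D,K,L$. It then releases a few tokens from their groups, to handle the processors for which the coloring was unlucky. The proof is in Appendix B.

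### 5.2 Matching Upper Bound

**Theorem 5.2.** *Under the assumptions of Theorem 4.2, and with the same bounds on $P,K,H,w,\Lambda$, EC can be solved in dimension $D$ and depth $O(\log m/\log D)$.*

The construction sorts the counts and is given in Appendix C. Combining the four theorems gives the optimal depths.

**Corollary 5.3.** *Fix $P\ge1$, a sufficiently large constant $K$, and $\alpha\ge3$. Let $m$ be sufficiently large, $n\ge\exp(\log^5m)$ and $\log^3m\le D\le m$. Among transformers with $H,w,\Lambda\le(m\log n)^\alpha$, the smallest depths that solve the two tasks satisfy*
$$\log_2\frac{\log m}{\log D}-O(1)\le L_{\rm MFE}\le2\log_2\frac{\log m}{\log D}+O(1),\qquad L_{\rm EC}=\Theta\Big(\frac{\log m}{\log D}\Big).$$

*Proof.* The upper bounds are Theorems 4.2 and 5.2. For the lower bounds we may assume $L\le\log m$. Then
$$KL^3\log M=O\big(\log^3m\,(\log m+\log\log n)\big)=o(\log n),$$
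so (1) holds. Since $L^2\le D$, Theorem 4.1 gives $D^3\ge m^{1/2^L}$, and Theorem 5.1 gives $L=\Omega(\log m/\log D)$. ∎

## 6 Conclusion

With small logits, small MLPs and few positional vectors, an unmasked transformer compares counts on long contexts at the same rates as a parallel comparison algorithm with about $m$ processors. The vocabulary obstacle found by Yehudai et al. therefore persists at every fixed depth in this regime, with an exponent that decays exponentially in the depth. Relaxing any one of the three restrictions, as in Proposition 4.3, removes the obstacle for MFE.

## 7 Limitations

The lower bounds are worst-case statements about long contexts. They do not explain training failures when $n$ is a small multiple of $m$. They do not cover causal masks, rotary embeddings, normalization layers, or networks that exploit rounding errors. The factor of two in the MFE depth remains open, as does the optimal exponent for two layers. We have not optimized the power of $L$ in (1).

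## References

M. Agrawal, C. Saha, and N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*, 2013.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

Y. Azar and U. Vishkin. Tight comparison bounds on the complexity of parallel sorting. *SIAM J. Comput.*, 16, 1987.

F. Behrens, L. Biggio, and L. Zdeborová. Counting in small transformers: the delicate interplay between attention and feed-forward layers. arXiv:2407.11542, 2024.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 7, 1973.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer transformer. arXiv:2412.02975, 2024.

V. Chvátal. Lecture notes on the new AKS sorting network. Technical report, Rutgers University, 1992.

I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

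I. Safran, D. Reichman, and P. Valiant. How many neurons does it take to approximate the maximum? *SODA*, 2024.

M. Sälzer, C. Köcher, A. Kozachinskiy, G. Zetzsche, and A. W. Lin. The counting power of transformers. arXiv:2505.11199, 2025.

C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268, 2024.

A. Shaffy, M. Dhakal, S. Shrestha, and K. W. Ross. Counting with attention and LayerNorm: norm scaling and representation geometry. arXiv:2610.16653, 2026.

L. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 4, 1975.

A. Yang, M. Cadilhac, and D. Chiang. Knee-deep in C-RASP: a transformer depth hierarchy. arXiv:2506.16055, 2025.

G. Yehudai, H. Kaplan, G. Dar, R. Rassin, A. Ghandeharioun, M. Geva, and A. Globerson. When can transformers count to n? arXiv:2407.15160, 2024.

## A Approximating a Transformer on a Box

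### A.1 Conventions

Assume $m\ge2$. For a large absolute constant $C_1$, set
$$k=\lceil C_1KL^2\rceil,\qquad \kappa=(D+1)k,\qquad\theta=n^{-1/(100L)},\qquad r_0=\lfloor n^{0.99}\rfloor .$$
By (1), $1/\theta\ge M^{CKL^2/100}$. We choose $C$ after $C_1$, so that each factor $M^{O(k)}$ below is less than $1/\theta$, and hence less than $n$. The constants in bounds written $n^{O(K)}$ therefore do not depend on $C_1$. All boxes will have radius between $n^{0.95}/2$ and $r_0$.

For a power series $g=\sum_\beta g_\beta u^\beta$, let $\|g\|_r=\sum_\beta|g_\beta|r^{|\beta|}$. This norm is submultiplicative and bounds $|g|$ on the cube $|u|_\infty\le r$. The terms of degree at least $d$ contribute at most $\theta^d\|g\|_r$ to $\|g\|_{\theta r}$.

**Lemma A.1.** *Let $g$ have degree at most $2k$ in at most $2m$ variables. Then*
$$\|g\|_r\le M^{O(k)}\max_{|u|_\infty\le r}|g(u)|.$$
*If $r\ge2k$, the maximum may be restricted to integer points.*

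*Proof.* Let $d=2k\le r$ and $s=\lfloor r/d\rfloor$. Newton's formula with step $s$ reads
$$g(u)=\sum_{|\beta|\le d}(\Delta_s^\beta g)(0)\prod_j\binom{u_j/s}{\beta_j}.$$
Each finite difference is at most $2^d$ times the maximum of $|g|$ over the integer points of the cube. Since $r/s\le2d$, each product has norm at most $(3d)^d$. There are at most $(2m+1)^d$ terms. The statement for real points and arbitrary $r$ follows by rescaling. ∎

### A.2 The Inputs

Choose a set $J$ of $4(m-1)r_0$ positions that share one positional vector. For $z\in\mathbb Z^{m-1}$ with $|z|_\infty\le r_0$, define an input as follows.

- Outside $J$, place $\lceil n/m\rceil$ copies of each token $j<m$, in a way that does not depend on $z$.
- Inside $J$, place $2r_0+z_j$ copies of each token $j<m$.
- Fill all remaining positions with token $m$.

There is room for all of this by (1). We have $c_j=\bar c+z_j$ for $j<m$, where $\bar c=\lceil n/m\rceil+2r_0$. Token $m$ is strictly less frequent than every other token.

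A *type* is a pair consisting of a token and a positional vector that occurs in these inputs. The marker is one more type. There are at most $mP+1\le2mP$ types. All positions of type $\tau$ share a state $h_\tau(z)$ at each layer.

The number $n_\tau(z)$ of positions of type $\tau$ is always positive. It has one of three forms:

- a constant;
- a constant plus $z_j$, in which case it is at least $r_0$;
- a constant minus $\sum_jz_j$, in which case it is at least $(m-1)r_0$.

The *box* $B(z^\circ,r)$ is the set of integer points $z$ with $|z-z^\circ|_\infty\le r$. Its center is an integer point, and all boxes will lie in $B(0,r_0)$. On a box we expand polynomials in $u=z-z^\circ$. The three forms above give
$$\|n_\tau-n_\tau(z^\circ)\|_\rho\le(\rho/r_0)\,n_\tau(z^\circ).\tag{2}$$
We call a family of states *$\epsilon$-tame* on a box if each of their coordinates is uniformly within $\epsilon$ of a polynomial of degree at most $k$.

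### A.3 Attention

**Lemma A.2.** *There is an absolute constant $b$ with the following property. If the states $h_\tau$ are $\epsilon$-tame on $B(z^\circ,r)$ and $\epsilon\le n^{-bK}$, then the states $h_\tau^{\rm att}$ are $n^{O(K)}(\epsilon+\theta^k)$-tame on $B(z^\circ,\theta^2r)$.*

*Proof.* Let $\hat h_\tau$ be the approximating polynomials. Lemma A.1 bounds the norm $\|\cdot\|_r$ of their coordinates by $n^{O(K)}$.

Fix a head and a query type $\sigma$, and put $\lambda_\tau=\hat h_\sigma^\top A_t\hat h_\tau$. This polynomial has degree at most $2k$. On the box it is within $\eta=n^{O(K)}\epsilon\le1$ of the true logit, so its absolute value there is at most $\Lambda+1$. Lemma A.1 gives $\|\lambda_\tau\|_r\le M^{O(k)}$. With $\rho=\theta r$, it follows that
$$\|\lambda_\tau-\lambda_\tau(z^\circ)\|_\rho\le\theta M^{O(k)}\le 1/10 .$$

Together with (2), this shows that $E_\tau=n_\tau e^{\lambda_\tau}$ equals $E_\tau(z^\circ)(1+e_\tau)$ with $\|e_\tau\|_\rho\le1/2$. The numbers $E_\tau(z^\circ)$ are positive, so $\sum_\tau E_\tau$ has the same form. Inverting this sum by a geometric series shows that the weights $\pi_\tau=E_\tau/\sum_{\tau'}E_{\tau'}$ satisfy
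$$\|\pi_\tau\|_\rho\le3\pi_\tau(z^\circ).$$

Hence attention applied to the $\hat h_\tau$ yields power series of norm $n^{O(K)}$ at radius $\rho$. Truncating them to degree $k$ costs at most $n^{O(K)}\theta^k$ at radius $\theta\rho$.

Finally, changing all logits by at most $\eta$ changes the softmax weights by at most $e^{2\eta}-1\le7\eta$ in $\ell_1$. So the untruncated series are within $n^{O(K)}\epsilon$ of the true states on $B(z^\circ,\rho)$. ∎

### A.4 Choosing Which Ties to Keep

Fix a radius $r$. A linear subspace $F$ is *$\gamma$-faithful* for a set $\mathcal V$ of polynomials if
$$\|g\|_r\le\gamma\max\{|g(u)|:u\in F,\ |u|_\infty\le r\}\qquad\text{for all }g\in\mathcal V.$$
Enlarging $F$ preserves this property.

The next lemma finds a faithful subspace by freeing few variables. It uses the maximum-volume basis argument familiar from barycentric spanners (Awerbuch and Kleinberg, 2004). It is similar in spirit to low-support rank concentration (Agrawal et al., 2013).

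**Lemma A.3.** *There is $\gamma=M^{O(k)}$ with the following property. Let $\mathcal V$ be a space of dimension at most $D+1$ of polynomials of degree at most $k$ in $\nu\le2m$ variables. Let $I\subseteq[\nu]$ and $\varphi:[\nu]\setminus I\to I\cup\{0\}$, and write $u_0=0$. Then there is $W\subseteq[\nu]\setminus I$ with $|W|\le\kappa$ such that*
$$\{u:\ u_j=u_{\varphi(j)}\text{ for all }j\notin I\cup W\}$$
*is $\gamma$-faithful for $\mathcal V$.*

*Proof.* Rescale so that $r=1$. Use the coordinates $v_j=u_j$ for $j\in I$ and $v_j=u_j-u_{\varphi(j)}$ otherwise. This changes norms by a factor of at most $2^k$.

Form the matrix whose rows are the coefficient vectors of a basis of $\mathcal V$. Choose $\dim\mathcal V$ columns whose determinant has the largest absolute value. By Cramer's rule, every column is a combination of the chosen ones with coefficients in $[-1,1]$. So each coefficient of any $g\in\mathcal V$ is bounded by the sum of the absolute values of its coefficients on the chosen monomials.

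Let $W$ be the set of variables outside $I$ that appear in the chosen monomials. Then $|W|\le(D+1)k$. Setting $v_j=0$ for $j\notin I\cup W$ gives a polynomial $g_0$ that retains all the chosen coefficients. Therefore $\|g\|_1\le2^k(\nu+1)^k\|g_0\|_1$. By Lemma A.1,
$$\|g_0\|_1\le2^k\|g_0\|_{1/2}\le M^{O(k)}\max_{|v|_\infty\le1/2}|g_0(v)|.$$
Points with $|v|_\infty\le1/2$ have $|u|_\infty\le1$, which completes the proof. ∎

For a partition $\Pi$ of $[m-1]$, let $F_\Pi$ be the subspace of vectors that are constant on each class. We call $\Pi$ *faithful* if $F_\Pi$ is $\gamma^2$-faithful, with $\gamma$ as in Lemma A.3. Any refinement of a faithful partition is faithful.

We need the multivariate Remez inequality of Brudnyi and Ganzburg (1973). If $g$ has degree at most $k$, $Q\subset\mathbb R^\nu$ is a convex body, and $E\subseteq Q$ has positive volume, then
$$\sup_Q|g|\le\big(4\nu\operatorname{vol}(Q)/\operatorname{vol}(E)\big)^k\sup_E|g|.\tag{3}$$

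**Lemma A.4.** *Let $G$ be a set of $M^{O(1)}$ polynomials of degree at most $k$. Let $\Pi$ be faithful for $G$, and designate one class of $\Pi$. There is an integer point $u\in F_\Pi$ with $|u|_\infty\le r/2+1$ such that:*

1. *Each nonzero $g\in G$ has a constant nonzero sign on the real cube of radius $\theta r$ around $u$.*
2. *Coordinates of $u$ in different classes differ by more than $2\theta r$.*
3. *The designated class has the largest coordinate.*

*Proof.* Discard the zero polynomial. Add to $G$ all differences $u_i-u_j$ with $i,j$ in different classes. The partition is faithful for these too, and property 2 now follows from property 1.

Parametrize $F_\Pi$ by one coordinate per class. Let $Q$ be the cube on which the designated coordinate lies in $[r/4,r/2]$ and all others lie in $[-r/4,0]$. For $g\in G$, expand its restriction to $F_\Pi$ around the center of $Q$. The norm of this expansion at radius $2r$ bounds $|g|$ on $F_\Pi\cap[-r,r]^{m-1}$. That norm is at most $16^k$ times the norm at radius $r/8$. Faithfulness and Lemma A.1 therefore give
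$$\sup_Q|g|\ge M^{-O(k)}\|g\|_r.$$

By (3), a uniformly random point of $Q$ satisfies $|g|<(8m|G|)^{-k}\sup_Q|g|$ with probability at most $1/(2|G|)$. So some $u^*\in Q$ has $|g(u^*)|\ge M^{-O(k)}\|g\|_r$ for all $g\in G$.

On $[-r,r]^{m-1}$, the polynomial $g$ is $(k\|g\|_r/r)$-Lipschitz in the maximum norm. Within distance $2\theta r$ of $u^*$ it thus changes by at most $2\theta k\|g\|_r<|g(u^*)|$. Rounding the class coordinates of $u^*$ to integers gives $u$. ∎

### A.5 The Adversary

Start with the box $B(0,r_0)$ and the partition with one class. The initial states are constant, so they are $0$-tame. For each layer, do the following.

1. Apply Lemma A.2 and shrink the radius by the factor $\theta^2$. Let $\mathcal V_\tau$ be the span of $1$ and the $D$ polynomials that approximate $h_\tau^{\rm att}$.
2. Choose a refinement of the current partition that is faithful for every $\mathcal V_\tau$. In layer $L$, only the marker's space is needed.
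3. Apply Lemma A.4 to the MLP preactivations computed from these polynomials. Those of type $\tau$ lie in $\mathcal V_\tau$. Move the center by $u$ and multiply the radius by $\theta$.

On the new box, the ReLU of each polynomial preactivation is either that polynomial or zero. The map $h\mapsto h+\Phi(h)$ is $n^{O(K)}$-Lipschitz. So the new states (in layer $L$, the marker's state) are tame, with error
$$\epsilon_{\ell+1}\le n^{O(K)}(\epsilon_\ell+\theta^k).$$

Since $\theta^k\le n^{-C_1KL/100}$, a large $C_1$ keeps every error below $n^{-(b+3)K}$. Lemma A.2 therefore applies at every layer. After layer $L$, the output is within $1/10$ of a polynomial $\hat y$ of degree at most $k$.

Finally, choose one *test polynomial* $g$ of degree at most $k$. Repeat steps 2 and 3 for its span. The final box has radius at least $\theta^{3L+1}r_0\ge n^{0.95}/2$, and **$g$ does not take both signs on it**.

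The following invariant holds throughout, where $r$ is the current radius:

> Coordinates of the center are equal within a class, and differ by more than $2r$ between classes.

For two tokens that are separated in the current step, this is property 2 of Lemma A.4. An older gap loses at most $r+2$, so it remains larger than $2\theta r$.

It remains to choose the partitions and the test polynomial.

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.1

We show that $8\sqrt P\kappa>m^{1/(2^L-1)}$, which suffices because $\kappa=O(DKL^2)$. Suppose otherwise. Then
$$m\ge8\kappa\,(10P\kappa^2)^{2^{L-1}-1}.\tag{4}$$

Each partition will consist of one designated class $S$ and singletons. By property 3 of Lemma A.4, the tokens in $S$ always have the largest count at the center. Initially $S=[m-1]$.

**Layers $1$ to $L-1$.** For a type $\tau$ and a token $a\in S$, apply Lemma A.3 to $\mathcal V_\tau$ with $I=\{a\}\cup([m-1]\setminus S)$ and $\varphi\equiv a$. We obtain a set $W(\tau,a)\subseteq S\setminus\{a\}$ of size at most $\kappa$. Any class $S'\subseteq S$ that avoids $W(\tau,a)$ gives a faithful partition for $\mathcal V_\tau$.

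Fix $a_0\in S$ and define a graph on $S$. For every type $\tau$, join each $a\in W(\tau,a_0)$ to every element of $W(\tau,a)$. The graph has $e\le2mP\kappa^2$ edges.

Let $S'$ be an independent set and let $\tau$ be a type. Either $S'$ avoids $W(\tau,a_0)$, or it contains some $a\in W(\tau,a_0)$ and then avoids $W(\tau,a)$. In both cases its partition is faithful for $\mathcal V_\tau$. By Turán's theorem, we can choose
$$|S'|\ge\frac{|S|^2}{|S|+2e}\ge\frac{|S|^2}{5mP\kappa^2}.$$
Replace $S$ by $S'$. By induction, after $\ell$ layers
$$|S|\ge\tfrac m2\,(10P\kappa^2)^{-(2^\ell-1)}.$$
By (4), at least $4\kappa$ tokens remain after layer $L-1$.

**Layer $L$ and the test.** Fix $a\in S$. In layer $L$, remove from $S$ the set $W(\tau,a)$ for the marker type $\tau$. Take the test polynomial
$$g=\hat y-(\bar c+z_a)-2n^{0.9}.$$
Apply Lemma A.3 to its span in the same way, and remove at most $\kappa$ more tokens. The final $S$ contains $a$ and at least one other token.

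At the center of the final box the largest count is $c_a=\bar c+z_a$, so $g\le-n^{0.9}+1/10<0$.

Now decrease $z_a$ by $\lceil4n^{0.9}\rceil$. The new point is still in the box. The largest count is unchanged, because the other tokens of $S$ keep their counts. So $g\ge n^{0.9}-1/10>0$ at this point, a contradiction. ∎

### B.2 Proof of Theorem 5.1

**Lemma B.1.** *Let $\mathcal V$ be a space as in Lemma A.3, in $m-1\ge\kappa$ variables. Let $q\le m$ be a multiple of $\kappa$. There is a set $W$ of $\kappa$ variables such that:*

1. *Every partition in which the elements of $W$ are singletons is faithful for $\mathcal V$.*
2. *The color classes of a uniformly random map $\chi:[m-1]\to[q]$ form a faithful partition for $\mathcal V$ with probability at least $1-2\kappa^2/q$.*

*Proof.* Apply Lemma A.3 with $I=\emptyset$, and enlarge $W$ to size $\kappa$. The subspace of vectors supported on $W$ is $\gamma$-faithful. This proves part 1.

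For part 2, fix $\chi$ outside $W$. Introduce variables $\xi_1,\dots,\xi_q$ and substitute $u_j=\xi_{\chi(j)}$ for $j\notin W$. This maps each $g\in\mathcal V$ linearly to a polynomial $g'$ in $(u_W,\xi)$. Setting $\xi=0$ shows that $\|g\|_r\le\gamma\|g'\|_r$.

Split the $q$ colors uniformly at random into $\kappa$ equal groups, indexed by $W$. Apply Lemma A.3 to the space of the $g'$. Take $I$ to be the variables $u_W$, and let $\varphi$ send each color to the index of its group. We obtain at most $\kappa$ exceptional colors, such that the subspace
$$\{\xi_i=u_{\varphi(i)}\text{ for every nonexceptional color }i\}$$
is $\gamma$-faithful for the $g'$.

For each $j\in W$, choose $\chi(j)$ uniformly from group $j$. With probability at least $1-\kappa^2/q$, none of the chosen colors is exceptional. In that case $u_j=\xi_{\chi(j)}$ holds on the subspace above for every $j$, including $j\in W$. The color partition is then $\gamma^2$-faithful for $\mathcal V$.

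By symmetry, this procedure makes $\chi|_W$ a uniformly random injection. A uniformly random map on $W$ fails to be injective with probability at most $\kappa^2/q$. Adding the two failure probabilities proves part 2. ∎

*Proof of Theorem 5.1.* Let $q=16LP\kappa^3$. We show that $q^L>m$, which suffices because $\log q=O(\log(2PDKL))$. Suppose that $q^L\le m$.

In each of the first $L-1$ layers, refine the partition by a coloring $\chi$. For every type whose space makes this coloring unfaithful, turn the $\kappa$ tokens of its set $W$ into singletons. We say that these tokens are *released*. By Lemma B.1, the resulting partition is faithful for all types. The expected number of released tokens is at most
$$2mP\cdot\frac{2\kappa^2}{q}\cdot\kappa=\frac m{4L}.$$
Fix a coloring that releases no more than this.

In layer $L$, use part 1 of Lemma B.1 for the marker's space. Use it once more for the test polynomial $g=\hat y-1/2$. These two steps release at most $2\kappa$ tokens.

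Since $m\ge16\kappa$, at least $m-1-m/4-2\kappa\ge m/2$ tokens are never released. They lie in at most $q^{L-1}<m/2$ classes, so two of them share a class. The center of the final box therefore has a tie, and $g\ge2/3-1/10-1/2>0$ there.

Add $(1,2,\dots,m-1)$ to the center. The new point is in the box. Counts within a class are now distinct. Counts in different classes remain distinct by the invariant, and token $m$ is less frequent than all the others. There is no tie, so $g\le1/3+1/10-1/2<0$ at this point, a contradiction. ∎

## C Constructions

### C.1 Basic Operations

Our lookup heads have logits $\beta_j-T\mu_{ij}$, with $|\beta_j|\le3\ln n$. The mismatch $\mu_{ij}$ is the Hamming distance between a query address and a key address, possibly plus $0/1$ flags that exclude position $j$. It is bilinear in $\pm1$ codes, the flags and a constant coordinate. The marker can be made to match every query by giving it a zero key.

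We describe an *ideal run*, in which a head attends only to positions with $\mu_{ij}=0$. There will always be such a position. If the actual states are within $\delta\le n^{-O(1)}$ of the ideal ones, then after one more layer they are within $n^{O(1)}(\delta+e^{-T})$. So $T=O(L\log n)$ makes the final discrepancy smaller than $1/n$. Addresses of length $O(\log m)$ then give $\Lambda=O(L\log m\log n)$.

We use three kinds of heads. Below, $t$ is the number of matching token positions.

- A *read head* has $\beta=0$. It averages a value over the matching positions.
- A *sum head* also matches the marker, which has $\beta=3\ln n$ and value $0$. With token values $n^3v_j$, it returns $(\sum_jv_j)/(1+t/n^3)$.
- A *reciprocal head* also matches the marker, which has $\beta=-3\ln n$ and value $n^3$. With token values $0$, it returns $1/(t+n^{-3})$.

In the first layer, a sum head gives token $j$ the number
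$$\tilde c_j=\frac{c_j}{1+c_j/n^3}\in[c_j-1/n,\ c_j].$$
Equal counts give equal numbers, and unequal counts give numbers at least $1/2$ apart.

One hidden ReLU layer can perform any of the following operations in parallel:

- compare two such numbers and output a bit;
- test whether an average of bits is zero, since a nonzero average is at least $1/(n+1)$;
- overwrite coordinates by affine functions of the state;
- look up any vector as a function of an integer in $[R]$ that is known to within $1/4$, using $O(R)$ neurons.

### C.2 Numbering the Processors

Let $N$ be the number of distinct tokens in the input. In the first layer, token $j$ also obtains $1/(c_j+n^{-3})$ from a reciprocal head. The MLP sets this coordinate to zero at the marker. Summed over all occurrences of token $j$, it equals $1-O(n^{-3})$.

The tokens smaller than $j$ form $O(\log m)$ dyadic blocks. Each block is specified by a prefix of the token code, and the corresponding queries are stored in the embedding of $j$. In the second layer, one sum head per block gives token $j$ its rank among the tokens that are present. One more sum head gives $N$. The errors are $O(m/n^2)$.

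An MLP of width $O(m^2)$ thus recovers the integer $(m+1)N+\text{rank}$ exactly. Every later MLP can use this integer to look up the addresses needed in the next layer.

We call the positions of rank $i$ *processor $i$*. The marker's block queries match no token, so it receives rank $1$. In the third layer it reads the count of processor $1$, and from then on it acts as another copy of that processor.

Each processor can use $B=\Theta(D/\log m)$ heads. We have $B\ge\sqrt D$ for large $m$.

### C.3 Proof of Theorem 4.2

We maintain $s$ *slots*. Each processor holds a slot address, a value and an activity flag. Every slot has an active holder, and all active holders of a slot have the same value. The largest slot value is $\max_j\tilde c_j$.

Initially, split the processors into $s=\lceil N/B\rceil$ groups of size at most $B$, with one slot per group. Each processor reads the values in its group and is active if none is larger than its own. This takes $O(1)$ layers.

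In a *stage*, split the slots into $\lceil s/f\rceil$ groups of size at most $f=\lfloor N/s\rfloor$. Assign a processor to every ordered pair $(a,a')$ of slots in the same group, including $a=a'$. There are at most $sf\le N$ such pairs. Unused processors duplicate the pair $(1,1)$. A stage takes two layers:

1. Processor $(a,a')$ reads both slot values from their active holders. It records a bit saying whether the value of $a'$ is larger.
2. It averages this bit over all processors whose first index is $a$. It then holds the value of $a$ under the address of the group of $a$. It is active exactly when the average is zero.

The groups become the new slots, and the invariant is preserved.

Let $X=N/s$. If at least two slots remain after a stage, their number is at most $2s/f\le4s/X$. So the new ratio satisfies $X'/4\ge(X/4)^2$. Initially $X/4\ge B/8$, unless $s=1$ already. Since $X\le m$, a single slot remains after $\log_2(\log m/\log D)+O(1)$ stages. The marker reads its value. ∎

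### C.4 Proof of Theorem 5.2

Chvátal (1992) proves that for $N\ge B$, there is a sorting network on $N$ wires, built from gates that sort up to $B$ inputs, of depth at most $(48+o(1))\log_BN+115$. Here $o(1)$ tends to zero as $B\to\infty$. For $N<B$, one gate suffices. Fix such a network for every $N\le m$, and pad them all to a common depth $O(\log m/\log D)$.

Processor $i$ is responsible for wire $i$. It starts with its approximate count plus $i/(8m)$. These values are at least $1/(8m)$ apart. Values from equal counts differ by at most $1/8$, and all other pairs differ by at least $3/8$.

To simulate one level of the network, each processor reads the inputs of its gate and counts how many are smaller than its own value. A table lookup converts this number to a code. The processor publishes its value under the address formed by the gate and this code. Each processor then reads the value destined for its wire. This takes $O(1)$ layers.

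After sorting, processor $i<N$ tests whether wires $i$ and $i+1$ differ by at most $1/8$. The marker outputs the OR of these bits. ∎

### C.5 Proof of Proposition 4.3

**Large logits.** Compute the numbers $\tilde c_j$, with value $0$ at the marker. Among $n+1$ numbers, their softmax average at inverse temperature $\beta$ lies within $\ln(n+1)/\beta$ of their maximum. Taking $\beta=4\ln(n+1)$ in a second layer proves the two-layer statement.

For setting 1, let every position hold a common number $a$ with $a\le\max_j\tilde c_j\le a+\Delta$. Start with $a=0$ and $\Delta=2n$. Add to $a$ the softmax average of the numbers $\max\{\tilde c_j-a,0\}$, at inverse temperature $n^\varepsilon/\Delta$. The logits lie in $[0,n^\varepsilon]$, and the invariant now holds with $\Delta\ln(n+1)/n^\varepsilon$ in place of $\Delta$. After $O(1/\varepsilon)$ layers, $\Delta\le1/4$.

**Wide MLP.** A step function with $O(n^\varepsilon)$ neurons extracts the leading $\lceil\varepsilon\log_2n\rceil$ bits of a count and subtracts their contribution. After $O(1/\varepsilon)$ layers, every token knows its count in binary.

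A token is not most frequent exactly when, for some $t$, bit $t$ of its count is $0$ and some count with the same first $t-1$ bits has bit $t$ equal to $1$. One sum head for each $t$ tests this, in total dimension $O(\log^2n)$. Two more MLPs turn the results into a flag. The marker then reads $\tilde c_j$ from the most frequent tokens.

**Positional vectors.** Let the positional vectors cycle through codes for all pairs $(a,a')\in[m]^2$, and give the marker the pair $(1,1)$. A position labeled $(a,a')$ obtains $\tilde c_a$ and $\tilde c_{a'}$ from two sum heads and compares them. Step 2 of a stage in Section C.3, applied to a single group, marks the maxima as active. The marker reads their value in a third layer. ∎
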